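# A Duality-Free Proof of the Admissibility and Domination Conditions for Linear Reconstruction From Noisy Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Eldar characterized the linear reconstruction that achieves the largest guaranteed reduction in mean-squared error (MSE) over a given one, and deduced which reconstructions are admissible within the linear class. The setting is a signal in an $m$-dimensional subspace, $m$ samples that determine it in the absence of noise, and a positive-definite noise covariance. We give an elementary proof of these results under the same assumptions. For norm-bounded signals, the matrix that usually enters as a Lagrange multiplier is written down in advance. Five explicit perturbations then give the necessity of the optimality conditions, and completing a square gives their sufficiency. No duality, minimax, or separation theorem is needed. The perturbations also provide a closed-form strict improvement on any linear reconstruction that is inadmissible on a ball. A similar argument covers the entire signal space.**

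***Index Terms*—Admissibility, domination, generalized sampling, linear estimation.**

## I. INTRODUCTION

When a deterministic signal is recovered linearly from noisy samples, the MSE generally depends on the signal itself. Two methods therefore need not be comparable. One can still ask whether a given method is *admissible*, so that no other linear method improves on it uniformly, and how to improve it if it is not.

Both questions were answered by Eldar [1] for finite-dimensional signal spaces. The main result, [1, Theorem 2], gives six necessary and sufficient conditions for a reconstruction to be the best worst-case improvement on a given one over a ball. The admissibility criterion [1, Theorem 4] is a special case, and [1, Theorems 5 and 7] are the analogs without a norm bound. The proofs in [1] change variables and then import the conditions from [2], where they are derived from the optimality theory of convex programs with matrix inequality constraints. A saddle-point treatment appears in [3].

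The admissibility criteria have a longer history in statistics. The unrestricted case is due to Cohen [4] and Rao [5], and the trace condition for ellipsoids goes back to Hoffmann [6]. General parameter sets have been treated through the connection with linear Bayes estimation [7]–[9]. The convex-programming, saddle-point, and Bayes approaches share a step: a general theorem is invoked to produce a nonnegative definite matrix $\mathbf P$, which is a multiplier or the second moment of a prior. The estimator is then expressed through $\mathbf P$.

Our simplification is to dispense with that step. On a ball, the only possible $\mathbf P$ is an explicit function of the reconstruction, so we define it by that formula. It remains to show that the formula makes sense and that $\mathbf P$ has four properties. Each of these five facts follows from a single perturbation of the reconstruction.

The optimality and admissibility conditions are not ours, and several ingredients of the proof are classical. The completed square is the standard identity for linear Bayes estimators; see [5] and, for example, [10, Proposition 2.1]. Rotating the bias to force symmetry is an idea of Cohen [4], which we use in infinitesimal form. Studying admissibility through directions of improvement is in the spirit of LaMotte [7]. Our contribution is a short list of directions that yields the whole of [1, Theorem 2], including its complementarity conditions, for an arbitrary reference method and with no commutativity assumption.

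Section II sets up the problem. Section III proves the main theorem and draws its consequences, and Section IV treats the entire space. The Appendix matches the conditions of Section IV with the form they take in [1].

## II. SAMPLING FRAMEWORK

Boldface letters denote vectors in $\mathbb C^m$ and $m\times m$ matrices. We write $(\cdot)^*$ for the adjoint, $(\cdot)^\dagger$ for the pseudoinverse, and $\mathcal N(\cdot)$ for the null space. The spectral and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$. The relations $\succeq$ and $\succ$ include the requirement that both sides be Hermitian.

### A. Noisy Sampling

Let $\mathcal W$ and $\mathcal S$ be $m$-dimensional subspaces of a Hilbert space $\mathcal H$ with $\mathcal W\cap\mathcal S^\perp=\{0\}$. Let $W,S:\mathbb C^m\to\mathcal H$ be linear maps with ranges $\mathcal W,\mathcal S$, and let $P_{\mathcal W}$ be the orthogonal projection onto $\mathcal W$. A signal $x\in\mathcal W$ is sampled and reconstructed according to
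$$
\mathbf y=S^*x+\mathbf n,\qquad \hat x=W\mathbf G\mathbf y,
$$
where $\mathbf n$ has mean zero and covariance $\mathbf C\succ0$. These are the assumptions of [1], and they are in force throughout.

Write $\epsilon(\mathbf G,x)=\mathbb E\|\hat x-x\|^2$. One reconstruction *dominates* another on a nonempty set $\mathcal U\subseteq\mathcal W$ if its MSE is nowhere larger on $\mathcal U$ and somewhere smaller. The domination is *strict* if the MSE is smaller everywhere on $\mathcal U$. A reconstruction is *admissible* if no choice of $\mathbf G$ dominates it.

Given a reference matrix $\mathbf G_0$, the problem of interest is
$$
\min_{\mathbf G}\ \sup_{x\in\mathcal U}\ \{\epsilon(\mathbf G,x)-\epsilon(\mathbf G_0,x)\}.\tag{1}
$$
Its solution is described in terms of
$$
\mathbf N=\mathbf C^{-1}S^*W\mathbf G,\qquad R=W\mathbf GS^*P_{\mathcal W},\qquad R_0=W\mathbf G_0S^*P_{\mathcal W},
$$
$$
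Z=(P_{\mathcal W}-R)^*(P_{\mathcal W}-R)-(P_{\mathcal W}-R_0)^*(P_{\mathcal W}-R_0).
$$

### B. Matrix Formulation

Choose an isometry $U$ from $\mathbb C^m$ onto $\mathcal W$, and write $x=U\mathbf x$ and $W=U\mathbf V$ with $\mathbf V$ invertible. The matrix $\mathbf H=S^*U$ is invertible because $\mathcal W\cap\mathcal S^\perp=\{0\}$. Put
$$
\mathbf B=\mathbf{VGH},\qquad \mathbf E=\mathbf I-\mathbf B,\qquad \mathbf K=(\mathbf H^*\mathbf C^{-1}\mathbf H)^{-1}\succ0 .
$$
Define $\mathbf B_0,\mathbf E_0$ from $\mathbf G_0$ in the same way, and let $\mathbf Z=\mathbf E^*\mathbf E-\mathbf E_0^*\mathbf E_0$. The map $\mathbf G\mapsto\mathbf B$ is a bijection, so we identify a reconstruction with its matrix $\mathbf B$. With $\mathbf J=\mathbf C^{-1}\mathbf H$ we have $\mathbf{KJ}^*=\mathbf H^{-1}$, and hence
$$
R=U\mathbf BU^*,\quad Z=U\mathbf ZU^*,\quad \mathbf N=\mathbf J(\mathbf{BK})\mathbf J^*,\quad \mathbf C^{-1}=\mathbf{JKJ}^*.\tag{2}
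$$

Since $\hat x=U\mathbf B(\mathbf x+\mathbf H^{-1}\mathbf n)$, the MSE is $\|\mathbf{Ex}\|^2+v(\mathbf B)$, where $v(\mathbf B)=\operatorname{Tr}(\mathbf{BKB}^*)$. The objective in (1) is therefore $f(\mathbf B)-f(\mathbf B_0)$, with
$$
f(\mathbf B)=v(\mathbf B)+h(\mathbf Z),\qquad h(\mathbf Z)=\sup_{U\mathbf x\in\mathcal U}\mathbf x^*\mathbf{Zx}.
$$
Replacing $\mathbf B$ by $\mathbf B-\mathbf Y$ changes $\mathbf E$ to $\mathbf E+\mathbf Y$, and changes $v$ and $\mathbf Z$ to
$$
\begin{aligned}
v(\mathbf B-\mathbf Y)&=v(\mathbf B)-2\operatorname{Re}\operatorname{Tr}(\mathbf Y^*\mathbf{BK})+v(\mathbf Y),\\
\mathbf Z'&=\mathbf Z+\mathbf E^*\mathbf Y+\mathbf Y^*\mathbf E+\mathbf Y^*\mathbf Y .
\end{aligned}\tag{3}
$$

### C. Relation With Admissibility

Two facts follow at once from the definitions.

- **(a)** If $f(\mathbf B)<f(\mathbf B_0)$, then $\mathbf B$ strictly dominates $\mathbf B_0$. Hence an admissible $\mathbf B_0$ minimizes $f$.
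- **(b)** If $\mathbf B'$ dominates $\mathbf B$, then $f(\mathbf B')\le f(\mathbf B)$. Hence a unique minimizer of $f$ is admissible.

Although our proofs do not need it, a unique minimizer always exists. Indeed, $v$ is a positive-definite quadratic form, while $h(\mathbf Z)$ is a convex, lower semicontinuous function of $\mathbf B$ that is bounded below and vanishes at $\mathbf B_0$. Together with (a) and (b), this standard argument gives [1, Theorem 1].

## III. NORM-BOUNDED SIGNALS

In this section $\mathcal U=\{x\in\mathcal W:\|x\|\le L\}$ with $0\le L<\infty$, so that
$$
h(\mathbf Z)=L^2\max\{\lambda_{\max}(\mathbf Z),0\}.\tag{4}
$$
In particular, $h$ is monotone, positively homogeneous, and Lipschitz.

### A. Optimality Conditions

The following is [1, Theorem 2].

*Theorem 1:* In the setting of Section II-A, let $\mathcal U$ be the ball of radius $L$ and let $\mathbf G_0$ be arbitrary. A matrix $\mathbf G$ solves (1) if and only if, for some $\lambda\ge0$,

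1. $\mathbf N=\mathbf N^*$;
2. $0\preceq\mathbf N\prec\mathbf C^{-1}$;
3. $Z\preceq\lambda P_{\mathcal W}$;
4. $ZR=\lambda R$;
5. $\tau\le L^2$, where $\tau=\operatorname{Tr}\big(W^*W\mathbf G(\mathbf C^{-1}-\mathbf N)^{-1}(W^*S)^{-1}\big)$;
6. $\lambda\tau=\lambda L^2$.

Such a $\mathbf G$ is the only solution.

*Proof:* We show that optimality and the six conditions are each equivalent to the following statement:
$$
\begin{gathered}
\mathbf E\text{ is invertible, and }\mathbf P=\mathbf E^{-1}\mathbf{BK}\text{ satisfies}\\
\mathbf P\succeq0,\qquad \operatorname{Tr}\mathbf P\le L^2,\qquad \operatorname{Tr}(\mathbf{ZP})\ge h(\mathbf Z).
\end{gathered}\tag{5}
$$

*Restating the conditions.* By (2), conditions 1 and 2 say that $0\prec\mathbf{EK}\preceq\mathbf K$, which makes $\mathbf E$ invertible. For invertible $\mathbf E$,
$$
\mathbf P=\mathbf{BE}^{-1}\mathbf K=\mathbf K\big((\mathbf{EK})^{-1}-\mathbf K^{-1}\big)\mathbf K .
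$$
Inversion reverses the order of positive-definite matrices, so conditions 1 and 2 then amount to $\mathbf P\succeq0$. Condition 5 reads $\operatorname{Tr}\mathbf P\le L^2$, because
$$
\tau=\operatorname{Tr}\big(\mathbf V^*\mathbf{BH}^{-1}\cdot\mathbf{HE}^{-1}\mathbf{KH}^*\cdot(\mathbf V^*\mathbf H^*)^{-1}\big)=\operatorname{Tr}\mathbf P .
$$

Suppose that these three conditions hold. For any $\lambda\ge0$ with $\mathbf Z\preceq\lambda\mathbf I$, which is condition 3, both terms on the right of
$$
\lambda L^2-\operatorname{Tr}(\mathbf{ZP})=\lambda(L^2-\operatorname{Tr}\mathbf P)+\operatorname{Tr}\big((\lambda\mathbf I-\mathbf Z)\mathbf P\big)
$$
are nonnegative. The first vanishes exactly under condition 6. The second vanishes exactly when $(\lambda\mathbf I-\mathbf Z)\mathbf P=0$, which is condition 4. By (4), the least value of $\lambda L^2$ over these $\lambda$ is $h(\mathbf Z)$. Thus conditions 3, 4, and 6 hold for some $\lambda\ge 0$ if and only if $\operatorname{Tr}(\mathbf{ZP})\ge h(\mathbf Z)$.

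*Necessity.* Let $\mathbf B$ minimize $f$. For every $\mathbf Y$, the inequality $f(\mathbf B-t\mathbf Y)\ge f(\mathbf B)$, together with (3) and the Lipschitz property of $h$, gives
$$
2t\operatorname{Re}\operatorname{Tr}(\mathbf Y^*\mathbf{BK})\le h\big(\mathbf Z+t(\mathbf E^*\mathbf Y+\mathbf Y^*\mathbf E)\big)-h(\mathbf Z)+O(t^2)\tag{6}
$$
as $t\downarrow0$. If $\mathbf u^*\mathbf E=0$, then $\mathbf Y=\mathbf{uu}^*$ yields $\mathbf u^*\mathbf{Ku}\le0$, so $\mathbf u=0$. Hence $\mathbf E$ is invertible. For any $\boldsymbol\Delta$ we may now take $\mathbf Y=\frac12(\mathbf E^*)^{-1}\boldsymbol\Delta$, which turns (6) into
$$
t\operatorname{Re}\operatorname{Tr}(\boldsymbol\Delta^*\mathbf P)\le h\big(\mathbf Z+\tfrac t2(\boldsymbol\Delta+\boldsymbol\Delta^*)\big)-h(\mathbf Z)+O(t^2).
$$
Make the following four choices in order, with $\mathbf w$ arbitrary. In each case divide by $t$ and let $t\downarrow0$.

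| $\boldsymbol\Delta$ | $\operatorname{Re}\operatorname{Tr}(\boldsymbol\Delta^*\mathbf P)$ | Change in $h$ | Conclusion |
|---|---|---|---|
| $\mathbf P-\mathbf P^*$ | $\frac12\lVert\mathbf P-\mathbf P^*\rVert_F^2$ | $0$ | $\mathbf P=\mathbf P^*$ |
| $-\mathbf{ww}^*$ | $-\mathbf w^*\mathbf{Pw}$ | at most $0$ | $\mathbf P\succeq0$ |
| $\mathbf I$ | $\operatorname{Tr}\mathbf P$ | at most $tL^2$ | $\operatorname{Tr}\mathbf P\le L^2$ |
| $-\mathbf Z$ | $-\operatorname{Tr}(\mathbf{ZP})$ | $-t\,h(\mathbf Z)$ | $\operatorname{Tr}(\mathbf{ZP})\ge h(\mathbf Z)$ |

The last column is (5).

*Sufficiency.* Assume (5), and let $\mathbf Y$ be arbitrary. Since $\mathbf P\succeq0$ and $\operatorname{Tr}\mathbf P\le L^2$, formula (4) gives $h(\mathbf Z')\ge\operatorname{Tr}(\mathbf Z'\mathbf P)$. Using (3) and $\mathbf{EP}=\mathbf{BK}$,
$$
\begin{aligned}
f(\mathbf B-\mathbf Y)&\ge v(\mathbf B-\mathbf Y)+\operatorname{Tr}(\mathbf Z'\mathbf P)\\
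&=v(\mathbf B)+\operatorname{Tr}(\mathbf{ZP})+2\operatorname{Re}\operatorname{Tr}\big(\mathbf Y^*(\mathbf{EP}-\mathbf{BK})\big)+\operatorname{Tr}\big(\mathbf Y(\mathbf K+\mathbf P)\mathbf Y^*\big)\\
&\ge f(\mathbf B)+v(\mathbf Y).
\end{aligned}
$$
As $v(\mathbf Y)>0$ for $\mathbf Y\ne0$, the matrix $\mathbf B$ is the unique minimizer. ∎

The necessity step replaces the reformulation as a constrained convex program, the constraint qualification, the multiplier theorem, and the elimination of the multiplier. It uses neither the convexity of $f$ nor an auxiliary optimization over priors.

### B. Admissible Reconstructions

Taking $\mathbf G_0=\mathbf G$ gives [1, Theorem 4].

*Theorem 2:* In the setting of Theorem 1, $W\mathbf{Gy}$ is admissible on the ball if and only if conditions 1, 2, and 5 hold.

*Proof:* With $\mathbf G_0=\mathbf G$ we have $Z=0$, so conditions 3, 4, and 6 hold with $\lambda=0$. Apply Theorem 1 together with (a) and (b). ∎

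### C. Explicit Dominating Reconstructions

The proof also shows how to improve an inadmissible $\mathbf B$. Take $\mathbf B_0=\mathbf B$, so that $\mathbf Z=0$. Either $\mathbf E$ is singular or one of the first three conclusions in the table fails. Let $\mathbf Y$ be the direction attached to the first failure, with $\mathbf u$ or $\mathbf w$ chosen to witness it, and put
$$
\delta=2\operatorname{Re}\operatorname{Tr}(\mathbf Y^*\mathbf{BK})-h(\mathbf E^*\mathbf Y+\mathbf Y^*\mathbf E),\qquad \kappa=L^2\|\mathbf Y\|^2+v(\mathbf Y).
$$
In the four cases $\delta$ equals, respectively,
$$
2\mathbf u^*\mathbf{Ku},\qquad \tfrac12\|\mathbf P-\mathbf P^*\|_F^2,\qquad -\mathbf w^*\mathbf{Pw},\qquad \operatorname{Tr}\mathbf P-L^2,
$$
and so is positive. By (3), passing to $\mathbf B-t\mathbf Y$ with $t\ge0$ lowers the MSE by at least $t\delta-t^2\kappa$ at every point of the ball. Thus
$$
\mathbf B-\frac{\delta}{2\kappa}\mathbf Y
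$$
strictly dominates $\mathbf B$, with margin at least $\delta^2/(4\kappa)$. Unlike the solution of (1), this closed-form improvement need not itself be admissible.

## IV. THE ENTIRE SPACE

Now let $\mathcal U=\mathcal W$. Then $f(\mathbf B)=v(\mathbf B)$ if $\mathbf Z\preceq0$, and $f(\mathbf B)=\infty$ otherwise. In the first case, that is, when $\|\mathbf{Ex}\|\le\|\mathbf E_0\mathbf x\|$ for all $\mathbf x$, we call $\mathbf E$ *feasible*. Second-order changes in $\mathbf Z$ can no longer be ignored, so we perturb along curves that remain feasible.

### A. Optimality Conditions

*Theorem 3:* In the setting of Section II-A, let $\mathcal U=\mathcal W$ and let $\mathbf G_0$ be arbitrary. A matrix $\mathbf G$ solves (1) if and only if
$$
\mathbf N=\mathbf N^*,\qquad 0\preceq\mathbf N\preceq\mathbf C^{-1},\qquad Z\preceq0,\qquad ZR=0.\tag{7}
$$
Such a $\mathbf G$ is the only solution.

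The Appendix shows that (7) is equivalent to the five conditions of [1, Theorem 5].

*Proof:* By (2), the first two conditions say that $0\preceq\mathbf{BK}\preceq\mathbf K$. This is equivalent to $\mathbf D\succeq0$, where $\mathbf D=\mathbf{BKE}^*$. Indeed, if $\mathbf D\succeq0$, then $\mathbf{BK}=\mathbf{BKB}^*+\mathbf D$ and $\mathbf K-\mathbf{BK}=\mathbf{EKE}^*+\mathbf D^*$ are nonnegative definite. Conversely, if $\mathbf M=\mathbf K^{-1/2}\mathbf{BK}^{1/2}$ satisfies $0\preceq\mathbf M\preceq\mathbf I$, then $\mathbf D=\mathbf K^{1/2}(\mathbf M-\mathbf M^2)\mathbf K^{1/2}\succeq0$.

*Necessity.* Let $\mathbf B$ be optimal. Then $\mathbf Z\preceq0$, since $f(\mathbf B_0)<\infty$. By (3), any curve $\mathbf E_t=\mathbf E+t\mathbf Y+O(t^2)$ that is feasible for small $t\ge0$ satisfies
$$
\operatorname{Re}\operatorname{Tr}(\mathbf Y^*\mathbf{BK})\le0.\tag{8}
$$

First take $\mathbf E_t=e^{t\boldsymbol\Delta}\mathbf E$ with $\boldsymbol\Delta=\mathbf D-\mathbf D^*$ or $\boldsymbol\Delta=-\mathbf{ww}^*$. These curves are feasible because $\|e^{t\boldsymbol\Delta}\|\le1$. Inequality (8) becomes $\operatorname{Re}\operatorname{Tr}(\boldsymbol\Delta^*\mathbf D)\le0$, which gives $\mathbf D\succeq0$ as in the first two rows of the table.

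Next let $\mathbf F=(-\mathbf Z)^{1/2}$ and $\|\mathbf T\|\le1$, and take $\mathbf E_t=(\cos t)\mathbf E+(\sin t)\mathbf{TF}$. By the triangle and Cauchy–Schwarz inequalities,
$$
\|\mathbf E_t\mathbf x\|^2\le\|\mathbf{Ex}\|^2+\|\mathbf{Fx}\|^2=\|\mathbf E_0\mathbf x\|^2 .
$$
Thus (8) gives $\operatorname{Re}\operatorname{Tr}(\mathbf T^*\mathbf{BKF})\le0$. Choosing $\mathbf T$ to be a small positive multiple of $\mathbf{BKF}$ shows that $\mathbf{BKF}=0$. Since $\mathbf{BK}$ is Hermitian, $\mathbf{FBK}=0$, and so $\mathbf{ZB}=0$.

*Sufficiency.* Assume (7), and let $\mathbf E+\mathbf Y$ be feasible. Choose an orthonormal eigenbasis $\mathbf e_i$ of $\mathbf D=\mathbf D^*=\mathbf{EBK}$, with eigenvalues $d_i\ge0$. The vectors $\mathbf q_i=\mathbf{BKe}_i$ satisfy $\mathbf{Eq}_i=d_i\mathbf e_i$ and $\mathbf{Zq}_i=0$. Therefore
$$
d_i+\operatorname{Re}(\mathbf e_i^*\mathbf{Yq}_i)\le\|(\mathbf E+\mathbf Y)\mathbf q_i\|\le\|\mathbf E_0\mathbf q_i\|=\|\mathbf{Eq}_i\|=d_i .
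$$
Summing over $i$ gives $\operatorname{Re}\operatorname{Tr}(\mathbf{YBK})\le0$, which is (8) because $\mathbf{BK}$ is Hermitian. By (3), $v(\mathbf B-\mathbf Y)\ge v(\mathbf B)+v(\mathbf Y)$, so $\mathbf B$ is the unique minimizer. ∎

### B. Admissible Reconstructions

We finally recover [1, Theorem 7], the sampling form of the Cohen–Rao criterion.

*Theorem 4:* In the setting of Section II-A, $W\mathbf{Gy}$ is admissible on $\mathcal W$ if and only if $\mathbf N=\mathbf N^*$ and $0\preceq\mathbf N\preceq\mathbf C^{-1}$.

*Proof:* Take $\mathbf G_0=\mathbf G$ in Theorem 3, so that $Z=0$, and use (a) and (b). ∎

## V. CONCLUSION

We have derived the optimality and admissibility conditions of [1], on a ball and on the entire signal space, directly from the expansion (3). On a ball, once $\mathbf I-\mathbf B$ is known to be invertible, the multiplier is the explicit matrix $(\mathbf I-\mathbf B)^{-1}\mathbf{BK}$. Each of its four properties then records that one kind of perturbation cannot improve the reconstruction. When a property fails, the same perturbation supplies an improvement.

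## APPENDIX
## EQUIVALENT FORM OF THEOREM 3

Let $P_{\mathcal R}$ be the orthogonal projection onto $\mathcal N(P_{\mathcal W}-R_0)^\perp$, and set
$$
X=\big(P_{\mathcal W}S\mathbf C^{-1}S^*(P_{\mathcal W}-R)\big)^\dagger-P_{\mathcal R}W(W^*S\mathbf C^{-1}S^*W)^{-1}W^*P_{\mathcal R}.
$$
The conditions of [1, Theorem 5] are the first three in (7), together with $(P_{\mathcal W}-R)P_{\mathcal R}=P_{\mathcal W}-R$ and $ZX=0$. Assuming the first three, we show that the fourth is automatic and that the fifth is equivalent to $ZR=0$.

Let $\boldsymbol\Pi$ and $\boldsymbol\Phi$ be the orthogonal projections onto $\mathcal N(\mathbf E_0)^\perp$ and $\mathcal N(\mathbf E)^\perp$. The matrix $\mathbf Q=\mathbf K^{-1}\mathbf E$ is Hermitian because $\mathbf{EK}$ is, so $\mathbf Q^\dagger\mathbf Q=\mathbf{QQ}^\dagger=\boldsymbol\Phi$. In coordinates, $P_{\mathcal R}=U\boldsymbol\Pi U^*$ and $X=U\mathbf XU^*$, where
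$$
\mathbf X=\mathbf Q^\dagger-\boldsymbol\Pi\mathbf K\boldsymbol\Pi .
$$

From $\mathbf Z\preceq0$ we get $\mathcal N(\mathbf E_0)\subseteq\mathcal N(\mathbf E)$. Hence $\mathbf E\boldsymbol\Pi=\mathbf E$, which is the fourth condition. It follows that $\boldsymbol\Pi\mathbf Q=\mathbf Q$ and $\mathbf Z\boldsymbol\Pi=\mathbf Z$, so
$$
\mathbf{ZXQ}=\mathbf Z(\boldsymbol\Phi-\mathbf E)=\mathbf{ZB}\boldsymbol\Phi .\tag{9}
$$

Suppose that $\mathbf{ZB}=0$. If $\mathbf{Ew}=0$, then $\mathbf{Zw}=\mathbf{ZBw}=0$, and hence $\mathbf E_0\mathbf w=0$. Thus $\boldsymbol\Phi=\boldsymbol\Pi$ and $\mathbf X=\mathbf{XQQ}^\dagger$. By (9), $\mathbf{ZX}=0$.

Conversely, suppose that $\mathbf{ZX}=0$, and put $\mathbf A=\mathbf B^*\mathbf Z=\mathbf Z-\mathbf E^*\mathbf Z$. Then $\boldsymbol\Pi\mathbf A=\mathbf A$. By (9), $\boldsymbol\Phi\mathbf A=0$, and so $\mathbf Q^\dagger\mathbf A=0$. Consequently,
$$
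0=\mathbf{ZXA}=-\mathbf{ZKB}^*\mathbf Z=-\mathbf Z(\mathbf{BK})\mathbf Z .
$$
Since $\mathbf{BK}\succeq0$, this forces $\mathbf{ZBK}=0$, and therefore $\mathbf{ZB}=0$. ∎
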